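\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}_+}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Optimal Dimension of Low Distortion Embeddings\\ for the Bhattacharyya Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Histograms compared under the Bhattacharyya distance often have a very large number of bins. Bhattacharya, Kar and Pal showed that $n$ histograms whose entries are at least $\alpha$ times the uniform value can be projected to $O(\eps^{-2}\alpha^{-2}\log n)$ dimensions with additive error $\eps$. Their images are not histograms, and their guarantee does not bound the distortion. We construct embeddings into histograms with any fixed multiplicative distortion $D>1$, and we determine the optimal exponent of $\alpha$. For $D>2$ and $n\ge\alpha^{-48/D}$, the number of bins that is necessary and sufficient is $\alpha^{-4/D+o(1)}\log n$. For $1<D\le2$ the same answer holds as long as $\log n$ is at most a fixed power of $1/\alpha$, and beyond that range it holds up to a factor polylogarithmic in $n$. We also compute exactly the worst distortion needed to embed $n$ such histograms into a metric space.
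\end{abstract}

\section{Introduction}

Images, documents and many other objects are stored as histograms and retrieved by comparing these under a statistical distance. Storage and query costs grow with the number of bins, so one would like to replace the data by histograms with few bins and nearly the same pairwise distances. It matters that the new objects are histograms, since they can then be handed to any procedure written for the old ones. It also matters that the error is multiplicative, since nearest-neighbor queries are decided by the smallest distances.

For Euclidean data the Johnson-Lindenstrauss Lemma \cite{jl} provides such a reduction, and its optimal dimension is now known \cite{ln,jain}. The Bhattacharyya distance is harder to handle. It is minus the logarithm of an inner product, so an embedding has to be accurate both for inner products close to $1$ and for those close to $0$.

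Bhattacharya, Kar and Pal \cite{bkp} studied the problem for $\alpha$-constrained histograms, those in which each of the $d$ entries is at least $\alpha/d$. Their Theorem~3 shows that a random projection to $O(\eps^{-2}\alpha^{-2}\log n)$ dimensions incurs an additive error of $\eps$. The projected vectors have entries of both signs and do not represent histograms. The estimate for cosines in \cite{tbn} turns this error into a relative one, but again for signed vectors.

Reductions that do produce histograms are known for other measures. Kyng, Phillips and Venkatasubramanian \cite{kpv} treated the Hellinger distance on a central region of the simplex. Abdullah et al.\ \cite{akmvv} removed this restriction and included the Jensen-Shannon and $\chi^2$ divergences. Their map shrinks the data into a small neighborhood of the uniform distribution. It uses $O(\log n)$ bins, but its worst-case distortion for the Bhattacharyya distance is of order $\ln\frac1\alpha$. Sampling methods \cite{bessa} estimate inner products of sparse vectors well, but their sketches are read by a separate estimator. We know of no earlier reduction from histograms to histograms whose Bhattacharyya distortion is bounded independently of $\alpha$.\\

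\noindent\textbf{Our Contributions}: Let $k(n,\alpha,D)$ be the least number of bins that suffices to embed any $n$ $\alpha$-constrained histograms with distortion $D$. In Section~\ref{upper} we develop a sampling technique and a technique for restoring small distances. They give, for every fixed $D>1$,
\[
k(n,\alpha,D)\le
\begin{cases}
\alpha^{-4/D-o(1)}\log n & \text{when } D>2,\\[2pt]
\alpha^{-4/D-o(1)}\log n+\alpha^{-3/D-o(1)}(\log n)^{\frac{3D-1}{D-1}} & \text{when } 1<D\le2.
\end{cases}
\]
Here $o(1)$ tends to $0$ with $\alpha$, uniformly in $n$, and nothing depends on $d$. In Section~\ref{lower} we prove that
\[
k(n,\alpha,D)\ge\alpha^{-4/D+o(1)}\log n\qquad\text{for all } n\ge\alpha^{-48/D},
\]
so the exponent $4/D$ is optimal for every $D>1$. We also observe that with signed images, as in \cite{bkp}, $\alpha^{-2/D-o(1)}\log n$ dimensions suffice. Section~\ref{metric} concerns embeddings into metric spaces. There we replace the lower bound of \cite[Theorem~4]{bkp} by the exact worst-case distortion, which is $\Theta(n(1+\ln\frac1\alpha))$.

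\section{Preliminaries}

A $d$-dimensional \emph{histogram} is a probability vector $P=(p_1,\dots,p_d)$. Its \emph{representative vector} $\sqrt P=(\sqrt{p_1},\dots,\sqrt{p_d})$ lies in $\Sp^d$, the set of nonnegative unit vectors of $\R^d$. We identify histograms with their representative vectors and write
\[
BC(P,Q)=\ip{\sqrt P}{\sqrt Q},\qquad BD(P,Q)=-\ln BC(P,Q),\qquad h(P,Q)=\|\sqrt P-\sqrt Q\|.
\]
The first two are the \emph{Bhattacharyya coefficient} and the \emph{Bhattacharyya distance}. Note that $h^2/2=1-BC\le BD$.

\begin{definition}[Constrained histogram \cite{bkp}]
A $d$-dimensional histogram is \emph{$\alpha$-constrained} if all its entries are at least $\alpha/d$.
\end{definition}

Two such histograms have $BC\ge\alpha$, and hence $BD\le\ln\frac1\alpha$.

\begin{definition}[$D$-embedding]
A map from a set $X$ of histograms into a space with a distance measure is a \emph{$D$-embedding} if, for some $r>0$, the images of any $P,Q\in X$ are at distance between $r\cdot BD(P,Q)$ and $Dr\cdot BD(P,Q)$. The number $k(n,\alpha,D)$ is the least $k$ such that, for every $d$, every set of at most $n$ $\alpha$-constrained $d$-dimensional histograms has a $D$-embedding into $(\Sp^k,BD)$.
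\end{definition}

Throughout, $X$ is a set of $n\ge2$ histograms. When a pair $P,Q$ is understood we write $BC$, $BD$ and $h$ without arguments. We write $BC'$ and $BD'$ for the values at the images, and $\Delta F=F(P)-F(Q)$ for a map $F$. Lipschitz constants on $X$ refer to $h$. Inequalities between vectors, and the operation $x_+=\max(x,0)$, are taken coordinatewise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We use three classical results.

\begin{theorem}[Johnson-Lindenstrauss Lemma \cite{jl}]\label{jl}
Given $n$ points of a Hilbert space and $\eps\in(0,1)$, there is a linear map into $\R^m$, with $m=O(\eps^{-2}\log n)$, that multiplies each of their pairwise distances by a factor in $[1,1+\eps]$.
\end{theorem}

\begin{theorem}[Kirszbraun \cite{kirszbraun}]\label{kirsz}
A Lipschitz map from a subset of $\R^m$ into a closed convex set $K\subseteq\R^k$ extends to a map from $\R^m$ into $K$ with the same Lipschitz constant.
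\end{theorem}

The case of a general $K$ follows from the case $K=\R^k$ by projecting onto $K$.

\begin{lemma}[Bernstein's inequalities, see {\cite[Section 2.8]{vershynin}}]\label{bern}
Let $\bar Y$ be the average of $k$ independent copies of a random variable $Y\ge0$.
\begin{enumerate}
\item[(a)] If $Y\le M$ and $\Lambda\ge1$, then $|\sqrt{\bar Y}-\sqrt{\E Y}|=O(\sqrt{M\Lambda/k})$ with probability at least $1-2e^{-10\Lambda}$.
\item[(b)] If $Y$ is at most the square of a standard normal variable and $\eps\in(0,1)$, then $|\bar Y-\E Y|\le\eps$ with probability at least $1-2e^{-\Omega(k\eps^2)}$.
\end{enumerate}
\end{lemma}

Part (a) is a restatement of the usual bound $|\bar Y-\E Y|=O(\sqrt{z\,\E Y}+z)$, where $z=M\Lambda/k$. To normalize vectors we use the identity
\begin{equation}\label{normalize}
\left\|\frac x{\|x\|}-\frac y{\|y\|}\right\|^2=\frac{\|x-y\|^2-(\|x\|-\|y\|)^2}{\|x\|\,\|y\|}.
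\end{equation}

\begin{observation}\label{append}
Let $A:X\to\Sp^k$ and $B:X\to\R^m_+$, where $\|B\|=O(\eps)$ and $\eps$ is small. Then $[A,B]=(A,B)/\sqrt{1+\|B\|^2}$ maps $X$ into $\Sp^{k+m}$, and
\[
\|\Delta[A,B]\|^2=(1+O(\eps))\left(\|\Delta A\|^2+\|\Delta B\|^2\right).
\]
Its inner products are $1+O(\eps)$ times those of $(A,B)$.
\end{observation}
\begin{proof}
Apply (\ref{normalize}), noting that $|\Delta\sqrt{1+\|B\|^2}|=O(\eps)\|\Delta B\|$.
\end{proof}

\section{Embeddings into Low Dimensional Histograms}\label{upper}

In this section $W$ is a sufficiently large number and $\eps=1/W$. The histograms need not be constrained until Theorem~\ref{main-upper}.

\subsection{The Windowed Sampling Technique}

The idea is to let each histogram occupy about a $\theta$ fraction of the new bins, chosen with shared randomness as in consistent sampling \cite{broder,mmt}. Plain consistent sampling measures $\sum_i\min(p_i,q_i)$. To measure $\sum_i\sqrt{p_iq_i}$ instead, we weight the samples by $x^{-1/2}$ over a long window of scales. This is the profile of the embezzling states of van Dam and Hayden \cite{vdh}, which were used for correlated sampling in \cite{dsv}.

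A window sees only those coordinates at which the two sampling rates are comparable. Accordingly, for $\theta,\theta'>0$ we define
\[
BC_{\theta,\theta'}(P,Q)=\sum\left\{\sqrt{p_iq_i}\ :\ p_iq_i>0,\ \left|\ln\frac{\theta p_i}{\theta'q_i}\right|\le\frac W4\right\}.
\]

\begin{lemma}\label{sampling}
There are absolute constants $0<c<1<C$ with the following property. Let $\Theta\subset(0,\eps]$ be finite and $\xi\in(0,1]$. Put $\Lambda=\ln(2n|\Theta|)$ and $k=\lceil e^{2W}\Lambda/(\xi\min\Theta)\rceil$. Then there are maps $F_\theta:X\to\Sp^k$, $\theta\in\Theta$, such that for all $P,Q\in X$ and $\theta,\theta'\in\Theta$:
\begin{enumerate}
\item[(a)] $\|\Delta F_\theta\|\le(1+C\eps)h$, and if $h^2\ge\xi$ then $\|\Delta F_\theta\|\ge(1-C\eps)h$;
\item[(b)] $c\,BC_{\theta,\theta'}-\xi\le\ip{F_\theta(P)}{F_{\theta'}(Q)}\le C(BC+\sqrt{\theta\theta'}+\xi)$;
\item[(c)] $\ip{F_\theta(P)}{F_\theta(Q)}\ge c\,\eps^2BC^2-\xi$.
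\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the profiles.} Let $f(z)=\sqrt{2/W}\sin(\pi z/W)$ on $[0,W]$ and $f=0$ elsewhere, so that $\|f\|_2=1$ and $\|f'\|_2=\pi\eps$. The function $K(y)=\int f(z)f(z+y)\,dz$ is nonnegative and satisfies
\[
0\le1-K(y)=\tfrac12\|f-f(\cdot+y)\|_2^2\le\tfrac12\pi^2\eps^2y^2 .
\]
In particular $K(y)\ge\frac12$ for $|y|\le W/4$. Put $g(x)=x^{-1/2}f(-\ln x)$, which is supported on $[e^{-W},1]$.

For $\phi\in L_2(0,\infty)$ write $\phi^{(p)}(w)=\phi(w/p)$, with $\phi^{(0)}=0$. A change of variables gives $\ip{g^{(p)}}{g^{(q)}}=\sqrt{pq}\,K(\ln\frac pq)$. Since $\sqrt{pq}\ln^2\frac pq\le4(\sqrt p-\sqrt q)^2$, we get
\[
\|g^{(p)}-g^{(q)}\|_2^2=(\sqrt p-\sqrt q)^2+2\sqrt{pq}\left(1-K(\ln\tfrac pq)\right)=(1+O(\eps^2))(\sqrt p-\sqrt q)^2 .
\]
The final estimate also holds when $pq=0$.

Let $\chi$ equal $3$ on $(0,1]$, decrease linearly to $0$ on $[1,2]$, and vanish afterwards. For $j=0,1,2$ put $g_j=g+\eps(\chi-j)_+$. Then
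\[
g_j=(g_0-j\eps)_+,\qquad g_0\le e^{W/2},\qquad g_2\ge g+\eps\mathbf 1_{(0,1]}.
\]
For $\phi=(\chi-j)_+$, the curve $\sqrt p\mapsto\phi^{(p)}$ in $L_2$ has speed $2\|x\phi'(x)\|_2=O(1)$. Hence $\|g_j^{(p)}-g_j^{(q)}\|_2=(1+O(\eps))|\sqrt p-\sqrt q|$ for all $p,q\ge0$.

Give $\{1,\dots,d\}\times(0,\infty)$ the product of counting and Lebesgue measure, and define $\psi^j_{\theta,P}(i,w)=g_j^{(\theta p_i)}(w)$. This function has support of measure at most $2\theta$, $L_2$ norm $(1+O(\eps))\sqrt\theta$, and therefore $L_1$ norm $O(\theta)$. Summing over $i$,
\begin{align*}
\|\psi^j_{\theta,P}-\psi^j_{\theta,Q}\|_2&=(1+O(\eps))\sqrt\theta\,h, &
\ip{\psi^0_{\theta,P}}{\psi^0_{\theta',Q}}&\le2\sqrt{\theta\theta'}\,BC,\\
\ip{\psi^2_{\theta,P}}{\psi^2_{\theta',Q}}&\ge\tfrac12\sqrt{\theta\theta'}\,BC_{\theta,\theta'}, &
\ip{\psi^2_{\theta,P}}{\psi^2_{\theta,Q}}&\ge\eps^2\theta\sum_i\min(p_i,q_i)\ge\tfrac12\eps^2\theta\,BC^2 .
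\end{align*}
The second estimate is Cauchy-Schwarz for each $i$. The last uses $BC^2\le\sum_i\min(p_i,q_i)\cdot\sum_i\max(p_i,q_i)$.

\emph{Step 2: sampling.} Take a Poisson process of unit intensity on this space. For $\psi\ge0$ let $M\psi$ be the largest value of $\psi$ at a point of the process, which is $0$ if no point falls in the support. If the supports of $\psi,\psi'\ge0$ have a union of measure at most $4\eps$, then
\begin{align*}
e^{-4\eps}\|\psi-\psi'\|_2^2&\le\E(M\psi-M\psi')^2\le\|\psi-\psi'\|_2^2,\\
e^{-4\eps}\ip\psi{\psi'}&\le\E(M\psi\cdot M\psi')\le\ip\psi{\psi'}+\|\psi\|_1\|\psi'\|_1 .
\end{align*}
The lower bounds come from the event that exactly one point falls in the union. The upper bounds follow from $(M\psi-M\psi')^2\le\sum(\psi-\psi')^2$ and $M\psi\le\sum\psi$, where the sums run over the points of the process. Moreover, for $y\ge0$ the probability $\Pr[M\psi^j_{\theta,P}\le y]=\exp(-\theta|\{g_j>y\}|)$ does not depend on $P$.

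Now take $k$ independent processes, shared by all $j$, $\theta$ and $P$. Let $V^j_\theta(P)\in\R^k_+$ list the $k$ values of $M\psi^j_{\theta,P}/\sqrt{\theta k}$. Put
\[
a_\theta=\frac{e^{W/2}}{\sqrt{\theta k}},\qquad b_\theta=\frac{\eps}{\sqrt{\theta k}},\qquad\zeta_\theta=a_\theta^2\Lambda\le e^{-W}\xi .
\]
The entries of $V^j_\theta$ are at most $a_\theta$, and $V^j_\theta=(V^0_\theta-jb_\theta)_+$. Apply Lemma~\ref{bern}(a) and take a union bound over at most $5n^2|\Theta|^2$ events. This shows that some outcome satisfies, for all $P,Q,\theta,\theta'$,
\begin{align}
\|\Delta V^j_\theta\|&=(1+O(\eps))h+O(\sqrt{\zeta_\theta})\qquad(j=0,1),\label{v1}\\
\|V^1_\theta(P)\|&=\nu_\theta+O(\sqrt{\zeta_\theta}),\label{v2}\\
\ip{V^0_\theta(P)}{V^0_{\theta'}(Q)}&=O(BC+\sqrt{\theta\theta'}+\xi),\label{v3}\\
\ip{V^2_\theta(P)}{V^2_{\theta'}(Q)}&\ge\frac{\ip{\psi^2_{\theta,P}}{\psi^2_{\theta',Q}}}{4\sqrt{\theta\theta'}}-O(e^{-W}\xi).\label{v4}
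\end{align}
Here $\nu_\theta=1+O(\eps)$ does not depend on $P$. Fix such an outcome.

\emph{Step 3: making the maps Lipschitz.} Let $\delta_\theta=W\sqrt{\zeta_\theta}$, which is at most $\eps\sqrt\xi$. Choose a maximal subset of $X$ with pairwise distances $h\ge\delta_\theta$. By (\ref{v1}), $V^0_\theta$ is $(1+O(\eps))$-Lipschitz on this subset. Extend it from there by Theorem~\ref{kirsz} to a map $Y_\theta:X\to[0,a_\theta]^k$. Every point of $X$ is within $\delta_\theta$ of the subset, so (\ref{v1}) gives $\|Y_\theta-V^0_\theta\|\le3\delta_\theta$ on $X$. Define
\[
Z_\theta=(Y_\theta-b_\theta)_+,\qquad F_\theta=Z_\theta/\|Z_\theta\| .
\]
The map $Z_\theta$ is $(1+O(\eps))$-Lipschitz and $\|Z_\theta-V^1_\theta\|\le3\delta_\theta$. By (\ref{v1}) and (\ref{v2}),
\[
\|\Delta Z_\theta\|=(1+O(\eps))h+O(\eps\sqrt\xi),\qquad\|Z_\theta(P)\|=\nu_\theta+O(\eps\sqrt\xi).
\]
Part (a) now follows from (\ref{normalize}).

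\emph{Step 4: inner products.} A perturbation of length $\delta_\theta$ could change an inner product by much more than $\xi$. Subtracting $b_\theta$ prevents this. Let $e_\theta=(|Y_\theta-V^0_\theta|-b_\theta)_+$. Then
\[
Z_\theta\le V^0_\theta+e_\theta,\qquad V^2_\theta\le Z_\theta+e_\theta .
\]
Since $(x-b)_+\le x^2/b$, we have $\|e_\theta\|_1\le9\delta_\theta^2/b_\theta$, and so
\[
a_{\theta'}\|e_\theta\|_1\le9W^3e^{W/2}a_\theta a_{\theta'}\Lambda\le9W^3e^{-W/2}\xi\le\xi/8 .
\]
If nonnegative vectors satisfy $x\le y+e$ and $x'\le y'+e'$, then
\[
\ip x{x'}\le\ip y{y'}+\|y\|_\infty\|e'\|_1+\|x'\|_\infty\|e\|_1 .
\]
Using this with $(x,y)=(Z,V^0)$ and with $(x,y)=(V^2,Z)$, we obtain
\[
\ip{V^2_\theta(P)}{V^2_{\theta'}(Q)}-\frac\xi4\le\ip{Z_\theta(P)}{Z_{\theta'}(Q)}\le\ip{V^0_\theta(P)}{V^0_{\theta'}(Q)}+\frac\xi4 .
\]
As $\|Z_\theta\|=1+O(\eps)$, parts (b) and (c) follow from (\ref{v3}), (\ref{v4}) and Step~1.
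\end{proof}

\subsection{The Corrugation Technique}

The maps of Lemma~\ref{sampling} may collapse pairs with $h^2<\xi$. We restore the smallest distances by smoothing the map and appending a small, rapidly oscillating vector that supplies the missing length. This device goes back to Nash \cite{nash}. Kirszbraun extensions were combined with extra coordinates for dimensionality reduction in \cite{mmmr}, and our oscillations are the Fourier features of \cite{rr} with a covariance that varies from point to point.

\begin{lemma}\label{corrugation}
There is $m=O(\eps^{-2}\log n)$ with the following property. Let $F:X\to\Sp^k$ be $(1+C\eps)$-Lipschitz and let $0<\delta\le\eps$. Then there is a $(1+O(\eps))$-Lipschitz map $G:X\to\Sp^{k+m}$ such that $\|G-(F,0)\|=O(\delta)$ and
\[
\|\Delta G\|\ge(1-O(\eps))h\qquad\text{whenever } h\le\eps^3\delta/m .
\]
\end{lemma}

\begin{proof}
Let $m$ be the dimension given by Theorem~\ref{jl} for $n+1$ points. At the cost of a factor $1+\eps$ in distances, we may regard $X$ as a subset of $\R^m$. Extend $F$ to a map $\R^m\to\R^k_+$ by Theorem~\ref{kirsz}. Put $\sigma=\delta/\sqrt m$ and $A_0(x)=\E F(x+\sigma\gamma)$, where $\gamma$ is a standard Gaussian vector. Then $A_0$ is nonnegative, $(1+C\eps)$-Lipschitz, and within $O(\delta)$ of $F$.

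The derivative $A_0'$ is the convolution of the bounded derivative of $F$ with a Gaussian density. Translating this density by $z$ changes it by at most $\|z\|/\sigma$ in $L_1$, so $A_0'$ is $O(1/\sigma)$-Lipschitz in operator norm. Within distance $\sigma$ of $X$ we have $\|A_0\|=1+O(\delta)$. In that region $A=A_0/\|A_0\|$ therefore has first derivative of norm at most $1+O(\eps)$ and second derivative of norm $O(1/\sigma)$. On $X$ it is within $O(\delta)$ of $F$, and it is $(1+O(\eps))$-Lipschitz by (\ref{normalize}).

For $x\in X$ let $\Sigma_x=(1+C_1\eps)I-A'(x)^TA'(x)$, with the constant $C_1$ chosen so that $\Sigma_x\succeq\eps I$. Let $\varphi_x$ be the density of the centered Gaussian with covariance $\Sigma_x$. Put $\rho=\eps^2\delta/m$ and define $B_0(x)\in L_2(\R^m;\mathbb C)$ by
\[
B_0(x)(\omega)=\rho\sqrt{\varphi_x(\omega)}\,e^{i\ip\omega x/\rho}.
\]
Its norm is $\rho$. Consider $x,y\in X$ and let $z=x-y$. If $\|z\|>\eps\sigma$, then $\|\Delta B_0\|\le2\rho\le2\eps\|z\|$.

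Suppose instead that $\|z\|\le\eps\sigma$. Then $\|\Delta A\|=\|A'(x)z\|+O(\eps\|z\|)$, and $\Sigma_x-\Sigma_y$ has operator norm $O(\|z\|/\sigma)$. Along a path of covariances $\Sigma$, the square root of the Gaussian density moves in $L_2$ with squared speed $\frac18\mathrm{tr}((\Sigma^{-1}\dot\Sigma)^2)$, a quarter of the Fisher information. The segment from $\Sigma_x$ to $\Sigma_y$ thus gives
\[
\rho\,\|\sqrt{\varphi_x}-\sqrt{\varphi_y}\|_2=O\left(\frac{\rho\sqrt m\,\|z\|}{\eps\sigma}\right)=O(\eps\|z\|).
\]
Replacing $\varphi_y$ by $\varphi_x$ in $B_0(y)$, we find
\[
\|\Delta B_0\|=\sqrt{2\rho^2\left(1-e^{-z^T\Sigma_xz/(2\rho^2)}\right)}+O(\eps\|z\|).
\]
The expression under the root is at most $z^T\Sigma_xz$. It is at least $(1-O(\eps))z^T\Sigma_xz$ if $\|z\|\le2\eps\rho$. Since $\|A'(x)z\|^2+z^T\Sigma_xz=(1+C_1\eps)\|z\|^2$, the sum $\|\Delta A\|^2+\|\Delta B_0\|^2$ is at most $(1+O(\eps))h^2$ for all pairs, and at least $(1-O(\eps))h^2$ when $h\le\eps\rho$.

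Finally, apply Theorem~\ref{jl} to $B_0(X)\cup\{0\}$ and add $2\rho$ to every coordinate. This gives $B:X\to\R^m_+$ with $\|\Delta B\|=(1+O(\eps))\|\Delta B_0\|$ and $\|B\|=O(\rho\sqrt m)=O(\delta)$. By Observation~\ref{append}, $G=[A,B]$ has the required properties.
\end{proof}

\subsection{An Embedding for the Bhattacharyya Distance}

We now combine the two techniques. The first result holds for arbitrary histograms and preserves their distances up to a threshold.

\begin{theorem}\label{truncated}
Fix an integer $J\ge2$ and let $t>0$ be sufficiently small. Every set $X$ of $n$ histograms has maps into $\Sp^k$ of each of the following kinds. The terms $o(1)$ tend to $0$ with $t$ and do not depend on $X$, $n$ or $d$.
\begin{enumerate}
\item[(i)] $k\le t^{-4-o(1)}\log n+t^{-3-o(1)}(\log n)^{2J-1}$, and
\[
(1-o(1))\min\left\{(1-\tfrac1J)BD,\ \ln\tfrac1t\right\}\le BD'\le(1+o(1))BD.
\]
\item[(ii)] $k\le t^{-4-o(1)}\log n$, and
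\[
(1-o(1))\min\left\{BD,\ \ln\tfrac1t\right\}-t^2\le BD'\le(1+o(1))BD.
\]
\item[(iii)] $k\le t^{-4-o(1)}\log n$, and
\[
(1-o(1))\min\left\{BD,\ 2\ln\tfrac1t\right\}\le BD'\le(2+o(1))BD.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Set $W=\sqrt{\ln(1/t)}$, so that $e^{2W}=t^{-o(1)}$. For $y>0$, bounding $\sqrt{p_iq_i}$ by $e^{-y/2}\max(p_i,q_i)$ gives
\begin{equation}\label{tail}
\sum\left\{\sqrt{p_iq_i}\ :\ p_iq_i>0,\ |\ln(p_i/q_i)|>y\right\}\le2e^{-y/2}.
\end{equation}
We first record what has to be checked for a map $\Phi:X\to\Sp^k$. Call a pair \emph{close} if $BC\ge\sqrt\eps$, and \emph{distant} otherwise.

\emph{Close pairs.} Write $\|\Delta\Phi\|^2=\kappa h^2$. Suppose that $\kappa=O(1)$, and that $\kappa=1+O(\eps)$ if $h\ge\eps$. Then
\begin{equation}\label{close}
BD'=(1+o(1))\,\kappa\,BD .
\end{equation}
Indeed, if $h<\eps$ then $BD$ and $BD'$ are $1+o(1)$ times $h^2/2$ and $\kappa h^2/2$. If $h\ge\eps$ then $BC'/BC=1+O(\sqrt\eps\,h^2)$, so $BD'=BD+O(\sqrt\eps\,h^2)=(1+O(\sqrt\eps))BD$.

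\emph{Distant pairs.} Suppose that for some $\lambda\in\{1,2\}$ and $\theta>0$,
\begin{equation}\label{hyp}
BC'=O(BC+t^\lambda),\qquad BC'\ge\Omega(BC_{\theta,\theta})-O(t),\qquad BC'\ge W^{-O(1)}BC^\lambda .
\end{equation}
Then
\begin{equation}\label{distant}
(1-o(1))\min\{BD,\ \lambda\ln\tfrac1t\}\le BD'\le(\lambda+o(1))BD .
\end{equation}
The lower bound follows from the first condition, because $BD\ge\frac12\ln W\to\infty$. For the upper bound, suppose first that $BC\ge4e^{-W/8}$. Then (\ref{tail}) gives $BC_{\theta,\theta}\ge BC/2$, and the second condition gives $BD'\le BD+O(1)$. Otherwise $BD=\Omega(W)$, and the third condition gives $BD'\le\lambda BD+O(\ln W)$.

\emph{Proof of (i).} The embedding has two components. The first carries almost all the weight. Let $m$ be as in Lemma~\ref{corrugation}, and put $\delta_j=t(\eps^4/m)^{j-1}$ for $j\ge1$. Let $F$ be the map of Lemma~\ref{sampling} for $\Theta=\{t\}$ and $\xi=\delta_J^2$. Its dimension is at most $t^{-3-o(1)}(\log n)^{2J-1}$.

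For $j\le J$ let $G_j$ be given by Lemma~\ref{corrugation} for $F$ and $\delta_j$. We have $\|\Delta G_j\|=(1+O(\eps))h$ for $h\le\delta_{j+1}/\eps$ by that lemma. The same holds for $h\ge\delta_j/\eps$, by Lemma~\ref{sampling}(a) and $\|G_j-(F,0)\|=O(\delta_j)$. The exceptional intervals $(\delta_{j+1}/\eps,\delta_j/\eps)$ are disjoint and lie below $\eps$, so each pair is exceptional for at most one $j$. Hence $G=J^{-1/2}(G_1,\dots,G_J)$ satisfies
\[
\left(1-\tfrac1J-O(\eps)\right)h^2\le\|\Delta G\|^2\le(1+O(\eps))h^2,
\]
and the term $\frac1J$ can be omitted when $h\ge\eps$. Also $\ip{G(P)}{G(Q)}=\ip{F(P)}{F(Q)}+O(t)$.

The second component accounts for the coordinates at which $p_i/q_i$ lies outside the window. Apply Lemma~\ref{sampling} again, now with $\xi=t$ and
\[
\Theta=\{te^{-j}\ :\ j=0,1,\dots,\lceil2\ln\tfrac1t\rceil\}.
\]
The dimension is at most $t^{-4-o(1)}\log n$. Let $\Psi$ be the average of the resulting maps $F_\theta$. It is nonnegative and $2$-Lipschitz, and $\|\Psi\|\le1$. Every $i$ with $|\ln(p_i/q_i)|\le2\ln\frac1t$ is counted in $BC_{\theta,\theta'}$ for some $\theta,\theta'\in\Theta$. By (\ref{tail}) and Lemma~\ref{sampling}(b),
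\[
c\,|\Theta|^{-2}BC-3t\le\ip{\Psi(P)}{\Psi(Q)}\le C(BC+2t).
\]

Define $\Phi=[G,(\eps\Psi,\sqrt t)]$. By Observation~\ref{append}, (\ref{close}) applies with $1-\frac1J-O(\eps)\le\kappa\le1+O(\eps)$. Furthermore,
\[
BC'=(1+O(\eps))\left(\ip{G(P)}{G(Q)}+\eps^2\ip{\Psi(P)}{\Psi(Q)}+t\right).
\]
All three terms are nonnegative and are $O(BC+t)$. The first is at least $c\,BC_{t,t}-O(t)$. The other two add up to at least $c\,\eps^2|\Theta|^{-2}BC$, and $|\Theta|=O(W^2)$. Thus (\ref{hyp}) holds with $\lambda=1$, and (i) follows from (\ref{close}) and (\ref{distant}).

\emph{Proof of (ii).} Repeat the construction, taking for $G$ the map of Lemma~\ref{sampling} with $\Theta=\{t\}$ and $\xi=t^2$. Then $\kappa\le1+O(\eps)$ for all pairs, and $\kappa=1+O(\eps)$ for $h\ge t$. Pairs with $h<t$ have $BD\le t^2$, so the lower bound is trivial for them.

\emph{Proof of (iii).} Let $F$ be the map of Lemma~\ref{sampling} for $\Theta=\{t^2\}$ and $\xi=\eps^2t^2$. Its dimension is at most $t^{-4-o(1)}\log n$. For independent standard Gaussian vectors $\gamma_1,\dots,\gamma_{m'}$ put
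\[
B(P)=\frac t{\sqrt{m'}}\left(1+\cos\frac{\ip{\gamma_j}{\sqrt P}}t,\ 1+\sin\frac{\ip{\gamma_j}{\sqrt P}}t\right)_{j\le m'} .
\]
Then $B\ge0$ and $\|B\|\le3t$. The ratio $\|\Delta B\|^2/h^2$ is an average as in Lemma~\ref{bern}(b), with mean
\[
\frac{2t^2}{h^2}\left(1-e^{-h^2/(2t^2)}\right)\in\left[1-\frac{h^2}{4t^2},\ 1\right].
\]
With $m'=O(\eps^{-2}\log n)$ we can therefore arrange that the ratio is at most $1+\eps$ for all pairs, and at least $1-2\eps$ when $h\le\eps t$.

Define $\Phi=[F,(B,t)]$. The map $F$ preserves the distances $h\ge\eps t$ and $B$ preserves the others, so $1-O(\eps)\le\kappa\le2+O(\eps)$. For $h\ge\eps$ we have $\|\Delta B\|\le6t\le\eps h$, and so $\kappa=1+O(\eps)$. Lemma~\ref{sampling}(b) and (c), together with $t^2\ge\xi$, give (\ref{hyp}) with $\lambda=2$. Again (\ref{close}) and (\ref{distant}) complete the proof.
\end{proof}

For constrained histograms, the threshold costs only a bounded factor in distortion.

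\begin{theorem}\label{main-upper}
Fix $D>1$. As $\alpha\to0$, uniformly in $n\ge2$,
\[
k(n,\alpha,D)\le\alpha^{-4/D-o(1)}\log n+\alpha^{-3/D-o(1)}(\log n)^{\frac{3D-1}{D-1}} .
\]
The second term can be omitted if $D>2$. It can also be omitted for any $D>1$ if an additive error $\alpha^{2/D}$ is allowed in the lower bound on $BD'$.
\end{theorem}

\begin{proof}
Fix $\eta>0$ and set $t=\alpha^{(1+\eta)/D}$. Since $BD\le\ln\frac1\alpha$, we have $\ln\frac1t\ge\frac{1+\eta}D\,BD$. Let $J=\lfloor\frac D{D-1}\rfloor+1$, so that $1-\frac1J>\frac1D$ and $2J-1\le\frac{3D-1}{D-1}$. The maps (i) and (iii) of Theorem~\ref{truncated} have distortions at most
\[
\frac{1+o(1)}{\min\{1-\frac1J,\ \frac{1+\eta}D\}}\qquad\text{and}\qquad\frac{2+o(1)}{\min\{1,\ \frac{2(1+\eta)}D\}} .
\]
For small $\alpha$ the first is below $D$, and so is the second if $D>2$. The map (ii) gives the last assertion in the same way. As $\eta$ was arbitrary, the bounds follow.
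\end{proof}

Since $k(n,\alpha,D)$ is nonincreasing in $\alpha$, the theorem gives polylogarithmically many bins for every fixed $\alpha$ and every fixed $D>1$.

\section{Lower Bounds for Embeddings into Histograms}\label{lower}

Our hard instance consists of point masses and uniform distributions on sets of size $s\approx\alpha^{-2/D}$. An embedding has to let inner products decide which elements belong to which sets, while keeping the inner products of disjoint sets small. We show that nonnegative vectors need about $s^2\log n$ coordinates for this.

\subsection{The Integer Part Technique}

We begin by choosing a short list of sets that behaves like the family of all $s$-sets.

\begin{lemma}\label{family}
Let $s\ge2$ divide $N$, and let $b=\ln(2s)$. There is a list $\mathcal S$ of $2s^3N^2$ subsets of $\{1,\dots,N\}$, each of size $s$, with two properties. Every element lies in exactly an $s/N$ fraction of the members. For every $w\in[0,1]^N$ with mean $\bar w$,
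\[
\E_{S\in\mathcal S}\Big(\sum_{j\in S}w_j-2s\bar w-b\Big)_+\le\frac1s .
\]
\end{lemma}

\begin{proof}
Take the blocks of $2s^4N$ independent uniformly random partitions into $s$-sets. The first property is clear. The left side of the inequality is convex in $w$, so it suffices to treat $w\in\{0,1\}^N$.

A random $s$-set $S$ contains $q$ given elements with probability at most $(s/N)^q$. Expanding the product below, we get
\[
\E\,e^{\sum_{j\in S}w_j}=\E\prod_{j:\,w_j=1}\left(1+(e-1)\mathbf 1_{j\in S}\right)\le\left(1+\frac{(e-1)s}N\right)^{N\bar w}\le e^{2s\bar w}.
\]
Since $x_+\le e^x$, the left side of the inequality has expectation at most $e^{-b}=\frac1{2s}$. It is an average of $2s^4N$ independent variables in $[0,s]$, one for each partition. By Hoeffding's inequality it exceeds $\frac1s$ with probability at most $e^{-N}$. A union bound over the $2^N$ choices of $w$ finishes the proof.
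\end{proof}

The idea of the next lemma is to split each vector into its integer and fractional parts. There are too few integer parts to identify an element or a set, and the fractional parts are too flat to do so. Related pigeonhole arguments are used for cover-free families \cite{furedi} and for sparse embeddings \cite{nn}.

\begin{lemma}\label{integer}
Let $s\ge2$ and $\ell\ge1$ be integers, let $N=(2s)^{2\ell+6}$, and let $\mathcal S$ and $b$ be as in Lemma~\ref{family}. Suppose that $\tau>0$ and that vectors $x_1,\dots,x_N$ and $y_S$, $S\in\mathcal S$, in $\R^k_+$ satisfy
\begin{align*}
\ip{x_j}{x_l}&\le\tau\quad(j\ne l), & \ip{y_S}{y_T}&\le\tau\quad(S\cap T=\emptyset),\\
\ip{x_j}{y_S}&\le\tau\quad(j\notin S), & \ip{x_j}{y_S}&\ge16\tau\quad(j\in S).
\end{align*}
Then $k>\ell s^2/b^2$.
\end{lemma}

\begin{proof}
Rescale so that $\tau=\ell$, and suppose that $k\le\ell s^2/b^2$. In particular $k\le\ell s^2$. Write $x=\lfloor x\rfloor+\{x\}$ coordinatewise. Let $Z$ be the set of nonnegative integer vectors in $\R^k$ with coordinate sum at most $\ell+1$. Then
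\[
|Z|=\binom{k+\ell+1}{\ell+1}\le\left(e(s^2+1)\right)^{\ell+1}\le(4s^2)^{\ell+1}=\frac N{16s^4}.
\]

Call $x$ \emph{heavy} if $\|\lfloor x\rfloor\|^2>\ell$, and \emph{light} otherwise. A light vector has $\lfloor x\rfloor\in Z$. A heavy vector dominates some $z\in Z$ with $\|z\|^2>\ell$: take $\lfloor x\rfloor$ and, if necessary, lower its entries until their sum is $\ell+1$. Two vectors that dominate the same such $z$ have inner product greater than $\ell$. Each $z$ therefore accounts for at most one $x_j$, and only for vectors $y_S$ whose sets intersect pairwise. A given $s$-set meets at most an $s^2/N$ fraction of $\mathcal S$.

Choose $S\in\mathcal S$ and then $j\in S$ uniformly at random. Note that $j$ is uniform on $\{1,\dots,N\}$. Each of the following events has probability at most $s^2|Z|/N$:
\begin{itemize}
\item $x_j$ is heavy;
\item $y_S$ is heavy;
\item $x_j$ is light, and at most $s$ indices $l$ have $\lfloor x_l\rfloor=\lfloor x_j\rfloor$;
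\item $y_S$ is light, and at most an $s/N$ fraction of the members $T$ have $\lfloor y_T\rfloor=\lfloor y_S\rfloor$.
\end{itemize}
With probability at least $\frac12$ none of them occurs. In that case there are $l\notin S$ and $T\not\ni j$ with $\lfloor x_l\rfloor=\lfloor x_j\rfloor$ and $\lfloor y_T\rfloor=\lfloor y_S\rfloor$. By nonnegativity,
\[
16\ell\le\ip{x_j}{y_S}\le\ip{x_l}{y_S}+\ip{x_j}{y_T}+\ip{\{x_j\}}{\{y_S\}}\le2\ell+\ip{\{x_j\}}{\{y_S\}} .
\]
Hence $\E\ip{\{x_j\}}{\{y_S\}}\ge7\ell$.

To bound this expectation from above, let $\bar x=\E\{x_j\}$ and $\bar y=\E\{y_S\}$. Two independent members of $\mathcal S$ intersect with probability at most $s^2/N$, and any two fractional parts have inner product at most $k$. Thus $\|\bar y\|^2\le\ell+ks^2/N\le2\ell$, and likewise $\|\bar x\|^2\le2\ell$. For each coordinate $i$ apply Lemma~\ref{family} with $w_j=\{x_j\}_i$. Using $0\le\{y_S\}_i\le1$ and summing over $i$,
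\[
s\,\E\ip{\{x_j\}}{\{y_S\}}\le2s\ip{\bar x}{\bar y}+b\|\bar y\|_1+\frac ks\le4s\ell+b\sqrt{2k\ell}+\frac ks\le(5+\sqrt2)s\ell .
\]
Since $5+\sqrt2<7$, this is a contradiction.
\end{proof}

\subsection{Lower Bound on the Number of Bins}

\begin{theorem}\label{main-lower}
For all $D\ge1$, $\alpha\le2^{-10D}$ and $n\ge\alpha^{-48/D}$,
\[
k(n,\alpha,D)=\Omega\left(\frac{\alpha^{-4/D}\ln n}{\ln^3(\alpha^{-1/D})}\right).
\]
\end{theorem}

\begin{proof}
Put
\[
s=\lfloor2^{-18}\alpha^{-2/D}\rfloor\ge4,\qquad\ell=\left\lfloor\frac{\ln n}{6\ln(2s)}\right\rfloor-3 .
\]
As $n\ge(2s)^{24}$, we have $\ell\ge1$ and $\ell=\Omega(\ln n/\ln s)$. Take $N$ and $\mathcal S$ as in Lemma~\ref{integer}, and let $d\ge\max\{N,4s/\alpha\}$. Write $U_A$ for the uniform distribution on $A$, and put
\[
P_A=(1-\alpha)U_A+\alpha U_{\{1,\dots,d\}} .
\]
Let $X$ consist of the $P_A$ for which $A$ is a singleton in $\{1,\dots,N\}$, a member of $\mathcal S$, or $\{1,2\}$. These histograms are $\alpha$-constrained, and there are at most $N^3\le n$ of them. By Cauchy-Schwarz on $A$ and on $B$, and by the joint concavity of $BC$, respectively,
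\begin{align*}
BC(P_A,P_B)&\le\alpha+2\sqrt{s\alpha/d}\le2\alpha&&(A\cap B=\emptyset),\\
BC(P_{\{j\}},P_A)&\ge|A|^{-1/2}&&(j\in A).
\end{align*}

A $D$-embedding of $X$ into $\Sp^k$ satisfies $BC^{Dr}\le BC'\le BC^r$ for some $r>0$. We claim that $u=Dr$ is at least $\frac12$. Suppose not. The images of $P_{\{1\}}$ and $P_{\{2\}}$ each make an angle of at most $\arccos2^{-u/2}$ with the image of $P_{\{1,2\}}$. Their inner product is therefore at least $2^{1-u}-1$. This is at least $e^{-2u}$, because $\ln(2^{1-u}-1)$ is concave and the inequality holds at $u=0$ and $u=\frac12$. But the same inner product is at most $(2\alpha)^r\le2^{-9u}<e^{-2u}$. This proves the claim.

Now let $\tau=(2\alpha)^r$. The images of disjoint sets have inner product at most $\tau$. For $j\in S$, the images of $P_{\{j\}}$ and $P_S$ have inner product at least
\[
s^{-u/2}=\tau\left(s^{-1/2}(2\alpha)^{-1/D}\right)^u\ge256^u\,\tau\ge16\tau .
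\]
Lemma~\ref{integer} gives $k>\ell s^2/\ln^2(2s)$, as required.
\end{proof}

Theorems~\ref{main-upper} and~\ref{main-lower} together give the following.

\begin{corollary}
Fix $D>1$, and let $\alpha\to0$ with $n\ge\alpha^{-48/D}$. If $D\le2$, assume also that $\log n\le\alpha^{-(D-1)/(2D^2)}$. Then
\[
k(n,\alpha,D)=\alpha^{-4/D+o(1)}\log n .
\]
\end{corollary}

\noindent\textbf{Interpreting the Bounds}: The same instance applies to additive error. Take $D=1$ in the construction and consider a map into histograms with additive error at most $1$. Lemma~\ref{integer} applies with $\tau=2e\alpha$, because $s^{-1/2}/e\ge16\tau$. Such a map needs $\alpha^{-4+o(1)}\log n$ bins. No method can therefore produce histograms in the dimension of \cite[Theorem~3]{bkp}.

If signed images are acceptable, on the other hand, any fixed distortion $D>1$ is attainable with a smaller power of $1/\alpha$ than in that theorem. The projection step below is essentially the cosine estimate of \cite{tbn}.

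\begin{observation}
Fix $D>1$. Any $n$ $\alpha$-constrained histograms have a $D$-embedding into the unit vectors of $\R^k$ under the distance $-\ln\ip xy$, with $k\le\alpha^{-2/D-o(1)}\log n$.
\end{observation}

\begin{proof}
Fix $0<\eta<D-1$, put $\tau=\alpha^{(1+\eta)/D}$, and send $P$ to $(\sqrt{1-\tau}\sqrt P,\sqrt\tau)$. A distance $x\le\ln\frac1\alpha$ becomes $-\ln(\tau+(1-\tau)e^{-x})$. By concavity this lies between $(\frac{1+\eta}D-o(1))x$ and $x$.

For each pair of the new vectors, take an orthonormal basis of the plane that they span. Apply Theorem~\ref{jl} to these basis vectors and the origin with error $\eps\tau$, where $\eps=1/\ln\frac1\alpha$, and normalize the images. On each plane the linear map is within $1+O(\eps\tau)$ of an isometry. It thus multiplies the angle $\psi$ of the pair, and hence $1-\cos\psi$, by $1+O(\eps\tau)$. As $\cos\psi\ge\tau$, it multiplies $-\ln\cos\psi$ by $1+O(\eps)$. The dimension is $O((\eps\tau)^{-2}\log n)$, and $\eta$ is arbitrary.
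\end{proof}

\section{The Exact Distortion of Embeddings into Metric Spaces}\label{metric}

Let $\beta=\alpha/d$. Theorem~4 of \cite{bkp} exhibits three histograms whose embeddings into a metric space have distortion $\Omega(\ln\frac1\alpha/\ln d)$, or $\Omega(\ln\frac1\beta/\ln d)$ when $\beta\le4/d^2$. The accompanying upper bound compares $BD$ with $1-BC$, which is a squared Euclidean distance and does not itself satisfy the triangle inequality. The following elementary argument gives the exact answer.

\begin{theorem}
Let $n\ge3$, $d\ge2$ and $0<\alpha<1$. Define $\phi\in(0,\frac\pi2)$ by $\cos\phi=(d-2)\beta+2\sqrt{\beta(1-(d-1)\beta)}$. Every set of $n$ $\alpha$-constrained $d$-dimensional histograms embeds into a metric space with distortion at most
\[
\frac{\ln\cos\phi}{(n-1)\ln\cos\frac\phi{n-1}}=\Theta\left(n\left(1+\ln\frac1\alpha\right)\right),
\]
and some such set admits no smaller distortion.
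\end{theorem}

\begin{proof}
Let $f(\psi)=-\ln\cos\psi$. The coefficient $BC$ is concave in each argument. Its minimum over constrained histograms is therefore attained at two distinct vertices $P,R$ of the constrained simplex, where it equals $\cos\phi$.

For the upper bound, use the shortest path metric of the complete graph with edge lengths $BD$. This metric is at most $BD$. A simple path between two points at angle $\psi\le\phi$ has at most $n-1$ edges, whose angles sum to at least $\psi$. As $f$ is convex and increasing with $f(0)=0$, the path has length at least $(n-1)f(\frac\psi{n-1})$. The Taylor coefficients of $f$ are nonnegative, so $\ln f(e^y)$ is convex in $y$. Hence $f(\psi)/f(\frac\psi{n-1})$ is nondecreasing in $\psi$, which gives the stated bound.

For the lower bound, take $n$ equally spaced points on the arc from $\sqrt P$ to $\sqrt R$. Each has the form $a\sqrt P+b\sqrt R$ with $a,b\ge0$ and $a+b\ge1$, so it is $\alpha$-constrained. For any $D$-embedding, the triangle inequality gives $f(\phi)\le D(n-1)f(\frac\phi{n-1})$.

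Finally, $f(\frac\phi{n-1})=\Theta(\phi^2/n^2)$ and $f(\phi)/\phi^2=\Theta(1+f(\phi))$. Since $\alpha\le\cos\phi\le3\sqrt\alpha$, we have $1+f(\phi)=\Theta(1+\ln\frac1\alpha)$.
\end{proof}

\section{Conclusions}

We have shown that the Bhattacharyya distance admits dimensionality reduction from histograms to histograms with arbitrarily low multiplicative distortion. For distortion $D$, the number of bins grows with $1/\alpha$ as $\alpha^{-4/D+o(1)}$, and this exponent cannot be improved. We have also determined the worst-case distortion of embeddings into metric spaces.

One gap remains. For $1<D\le2$ and $n$ very large in terms of $\alpha$, our upper bound is polylogarithmic in $n$ while our lower bound is logarithmic. We do not know whether $O(\log n)$ bins suffice in this range without an additive error. Our maps also depend on the dataset, through the Kirszbraun extensions, and it would be useful to know what is possible for maps chosen before the data is seen.

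\begin{thebibliography}{99}\small

\bibitem{akmvv} A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii and S. Venkatasubramanian. Sketching, embedding and dimensionality reduction in information theoretic spaces. \emph{AISTATS}, PMLR 51:948--956, 2016. arXiv:1503.05225.

\bibitem{bessa} A. Bessa, M. Daliri, J. Freire, C. Musco, C. Musco, A. Santos and H. Zhang. Weighted minwise hashing beats linear sketching for inner product estimation. arXiv:2301.05811, 2023.

\bibitem{bkp} A. Bhattacharya, P. Kar and M. Pal. On low distortion embeddings of statistical distance measures into low dimensional spaces. arXiv:0909.3169, 2009. Short version in \emph{DEXA} 2009.

\bibitem{broder} A. Broder. On the resemblance and containment of documents. \emph{Compression and Complexity of Sequences}, 1997.

\bibitem{vdh} W. van Dam and P. Hayden. Universal entanglement transformations without communication. \emph{Physical Review A} 67, 2003.

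\bibitem{dsv} I. Dinur, D. Steurer and T. Vidick. A parallel repetition theorem for entangled projection games. \emph{Computational Complexity} 24, 2015.

\bibitem{furedi} Z. F\"uredi. On $r$-cover-free families. \emph{Journal of Combinatorial Theory, Series A} 73, 1996.

\bibitem{jain} V. Jain. The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782, 2026.

\bibitem{jl} W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics} 26, 1984.

\bibitem{kirszbraun} M. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fundamenta Mathematicae} 22, 1934.

\bibitem{kpv} R. Kyng, J. Phillips and S. Venkatasubramanian. Johnson-Lindenstrauss dimensionality reduction on the simplex. \emph{Fall Workshop on Computational Geometry}, 2010.

\bibitem{ln} K. G. Larsen and J. Nelson. Optimality of the Johnson-Lindenstrauss lemma. \emph{FOCS}, 2017.

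\bibitem{mmmr} S. Mahabadi, K. Makarychev, Y. Makarychev and I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. \emph{STOC}, 2018. arXiv:1811.03591.

\bibitem{mmt} M. Manasse, F. McSherry and K. Talwar. Consistent weighted sampling. Technical report, Microsoft Research, 2010.

\bibitem{nash} J. Nash. $C^1$ isometric imbeddings. \emph{Annals of Mathematics} 60, 1954.

\bibitem{nn} J. Nelson and H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. \emph{STOC}, 2013. arXiv:1211.0995.

\bibitem{rr} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.

\bibitem{tbn} T. Tadi\'c, C. Becker and J. Neville. Node similarities under random projections: limits and pathological cases. arXiv:2404.10148, 2024.

\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

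\end{document}
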